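\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}^2}
\newcommand{\Sc}{\mathcal{S}^2}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}
\title{A Finite-Dimensional Reduction of Stochastic Stackelberg Differential Games with Perfect Memory, Bounded Gain and a Convex Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
We study global solutions of stochastic Stackelberg differential games in which the leader observes the noise and may use the whole history of the state. Actions are unconstrained, and her strategy must be $K$-Lipschitz in the supremum norm of that history. Suppose that the follower's problem is uniformly convex against affine strategies. We then characterize the enforceable outcomes by his first order condition and the nonnegativity of one scalar process. The characterization is exact for differentiable strategies and holds up to closure for Lipschitz ones. For an $n$-dimensional state, it turns the leader's problem into a control problem in dimension $2n+1$, and a one-dimensional summary of the state history suffices to approach her value. For Markovian games with affine dynamics and regular costs, the leader's being nonnegative, the value is a limit computed from Hamilton--Jacobi--Bellman equations in that dimension. For linear quadratic games with uncontrolled diffusion, in which the leader's state weights dominate the follower's up to a constant, a solution exists once public randomization is allowed, and the value is unchanged. Under further rank and nondegeneracy conditions, memory strictly lowers the leader's cost for every $K>0$.

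\section{Introduction}
In a Stackelberg game the leader commits to a rule of action and the follower optimizes against it. For a differential game, the resulting global solution depends on what the rule may react to. Bensoussan, Chen and Sethi \cite{BCS} consider stochastic games in which the players see the driving noise. The leader's rule may ignore the state (open-loop), use its current value (memoryless), or use its whole history (closed-loop perfect state, CLPS). They derive maximum principles for the first two patterns. They set the third aside, because the follower's response to a history-dependent rule is hard to describe. The third pattern is our subject.

Earlier work on closed-loop solutions follows two lines. The team approach \cite{BS,BO,PC80,ZBC} constructs, under suitable conditions, strategies with memory that enforce the leader's unconstrained optimum. It does not solve the game when that optimum is out of reach. The variational approach of Papavassilopoulos and Cruz \cite{PC79} treats the derivative of a memoryless strategy as a second control. It was extended to stochastic games in \cite{BCS} and to constrained controls in \cite{ZZ}. The derivative has to be restrained, and \cite[Section 5.2]{BCS} bounds it by a constant $K$. With memory, the derivative at each time is a measure on the past, and the follower's adjoint equation becomes an anticipated backward stochastic differential equation (BSDE) of the kind studied in \cite{PY,GM}. The leader then seems to face an infinite-dimensional problem.

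The closest stochastic work is by Hern\'andez, Hern\'andez-Santib\'a\~nez, Hubert and Possama\"{\i} \cite{HHHP}. They allow path-dependent strategies for players who do not observe the noise, and reduce the game to a control problem with a stochastic target constraint. They point out that the pattern in which the leader sees both the state history and the noise had not been studied. For that pattern they solve an example, with no bound on the gain, in which she attains her unconstrained optimum. L\"u, Ma and Wang \cite{LMW} review the memoryless theory and study a time-consistent solution concept.

We keep the information and the gain bound of \cite{BCS} and remove the restriction on memory. Actions are unconstrained throughout. Let $H_2$ be the follower's Hamiltonian. Feedback adds a finite variation term $dw$ to his adjoint equation. A memoryless strategy must pay for this term immediately, in the sense that $|dw|\le K|\partial_uH_2|dt$. We show that memory lets the leader pay later, and gives her nothing else. The exact condition is that
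\begin{equation}\label{intro}
D(t)=E\Big[K\int_t^T|\partial_uH_2|\,ds-\int_{(t,T]}|dw|\ \Big|\ \F_t\Big]\ge0\quad\text{for all }t.
\end{equation}
We call $D$ the leader's debt. Our results are the following.
\begin{enumerate}
\item For nonlinear games with smooth random coefficients and controlled diffusion, \eqref{intro} describes exactly when the leader can meet the follower's first order condition. If his problem is uniformly convex against affine strategies, it describes exactly the outcomes enforced by differentiable strategies (Theorem \ref{char}).
\item Under the same convexity, the leader's value over all $K$-Lipschitz history-dependent strategies is that of a control problem whose state consists of $x$, the follower's adjoint variable and $D$. The value is approached by explicit strategies that retain one real number from the state history (Theorem \ref{main}).
\item Suppose also that the game is Markovian, the dynamics are affine, the follower's costs are convex, the leader's are nonnegative, and all costs have Lipschitz gradients. Then Hamilton--Jacobi--Bellman (HJB) equations in dimension $2n+1$ determine the value (Theorem \ref{dp}).
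\item Consider the linear quadratic game of \cite{BCS} in any dimension, with the follower's state weights bounded by a multiple of the leader's. It has a CLPS solution with public randomization, at the same value (Theorem \ref{exist}). Memory is strictly valuable for every $K>0$ if the noise is nondegenerate, the input matrices have rank $n$, the running state weights are positive definite and $x_0\ne0$ (Theorem \ref{strict}).
\end{enumerate}

Several tools are borrowed. Running an adjoint equation forward and penalizing its terminal condition is a known device; see \cite{MY} and, for Stackelberg games, \cite{LZZ}. The filter in Lemma \ref{debt} adapts the multiplicative systems that Az\'ema and Meyer attach to a positive submartingale \cite{Meyer}. Smoothing a Lipschitz map by convolution on a Banach space is classical \cite{BL}. The existence proof follows the compactification method of \cite{ENJ}.

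Section 2 defines the game. Section 3 characterizes the enforceable outcomes, and section 4 reduces the leader's problem. Section 5 treats linear quadratic games.

\section{Problem formulation and definition of equilibria}
A \emph{basis} is a filtered probability space satisfying the usual conditions, together with a $d$-dimensional $\{\F_t\}$-Brownian motion $W$ on $[0,T]$. It is \emph{Brownian} if its filtration is the augmented filtration $\{\F^W_t\}$ of $W$. A larger filtration represents public randomization. Until section 5 the basis is fixed.

Let $\M$ denote the square integrable progressive processes, with inner product $\ip{a}{b}=E\int_0^T\langle a,b\rangle dt$ and norm $\|\cdot\|$. Let $\Cc=C([0,T];\R^n)$ and $\|\phi\|_t=\sup_{s\le t}|\phi(s)|$. Let $\Sc$ denote the continuous adapted processes with $E\|z\|_T^2<\infty$. We write $\lesssim$ for an inequality up to a factor that depends only on $T$, $K$, the dimensions and the constants in the assumptions. We set $a/|a|=0$ when $a=0$.

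An \emph{outcome} is a pair $\alpha=(u,v)\in\Hc:=\M(\R^{m_1})\times\M(\R^{m_2})$ of actions of the leader and the follower. Its state $x=x^\alpha$ and its costs are given by
\begin{equation}\label{state}
dx=f(t,x,u,v)dt+\sigma(t,x,u,v)dW,\qquad x(0)=x_0,
\end{equation}
\[
J_i(\alpha)=E\Big[\int_0^Tg_i(t,x,u,v)dt+G_i(x(T))\Big],\qquad i=1,2.
\]
\textbf{(A1)} The maps $f,\sigma,g_i$ are progressive and $G_i$ is $\F_T$-measurable. All are $C^1$ in $(x,u,v)$. Uniformly in $(t,\omega)$, their values at the origin are bounded, the derivatives of $f,\sigma$ are bounded, and the derivatives of $g_i,G_i$ grow at most linearly.

\medskip
We assume (A1) throughout. Then $\alpha\mapsto x^\alpha$ is Lipschitz from $\Hc$ to $\Sc$, and $J_i$ is Lipschitz on bounded sets.

\textbf{CLPS games:} Fix $K\ge0$. A \emph{strategy} is a map $\pi(t,\phi)\in\R^{m_1}$, progressive for each $\phi\in\Cc$, with $\pi(\cdot,0)\in\M$ and
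\begin{equation}\label{lip}
|\pi(t,\phi)-\pi(t,\psi)|\le K\|\phi-\psi\|_t .
\end{equation}
For $v\in\M$, equation \eqref{state} with $u(t)=\pi(t,x)$ has a unique solution. We denote the resulting outcome by $\alpha(\pi,v)$. Gronwall's lemma gives, for any outcome $\alpha'=(u',v')$,
\begin{equation}\label{gron}
\|\alpha(\pi,v)-\alpha'\|\lesssim\|v-v'\|+\|\pi(\cdot,x^{\alpha'})-u'\|.
\end{equation}
We say that $\pi$ \emph{enforces} $\alpha(\pi,v)$ if $v$ minimizes $J_2(\alpha(\pi,\cdot))$ over $\M$. Let $\mathcal{E}_K$ be the set of enforceable outcomes. The leader's value is
\[
V_K=\inf_{\alpha\in\mathcal{E}_K}J_1(\alpha).
\]
A \emph{solution} is a strategy together with an outcome that it enforces at cost $V_K$.

\textbf{Memoryless games:} A strategy is \emph{memoryless} if \eqref{lip} holds with $K|\phi(t)-\psi(t)|$ on the right. The corresponding value is $V_K^0\ge V_K$.

A \emph{gain} is a strategy $k(t)\phi$ that is linear in $\phi$. An \emph{affine} strategy is a gain plus an element of $\M$. A strategy is \emph{differentiable} if it is G\^ateaux differentiable in $\phi$ everywhere. The convexity assumption is the following.

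\medskip\noindent
\textbf{(A2)} There is $c>0$ such that $v\mapsto J_2(\alpha(\pi,v))-\frac c2\|v\|^2$ is convex for every affine strategy $\pi$.

\medskip
This holds for every $K$ if $f,\sigma$ are affine in $(x,u,v)$ and $G_2$ and $g_2-\frac c2|v|^2$ are convex. It places no restriction on the leader's cost. Under (A2), an affine strategy enforces exactly one outcome. Against other strategies the follower's problem need not be convex.

\section{The outcomes that the leader can enforce}
\subsection{The follower's problem}
Fix an outcome $\alpha$ with state $x$. For $\gamma=(\gamma^u,\gamma^v)\in\Hc$, let $z=Z\gamma$ solve the variational equation along $(x,\alpha)$,
\[
dz=\nabla f\cdot(z,\gamma)\,dt+\nabla\sigma\cdot(z,\gamma)\,dW,\qquad z(0)=0.
\]
As usual, $x^{\alpha+s\gamma}=x+sz+o(s)$ in $\Sc$, and $J_i$ has a G\^ateaux gradient $\nabla J_i(\alpha)\in\Hc$. For a gain $k$, put
\[
L\gamma=\gamma^u-kZ\gamma,\qquad r(\alpha,k)=\sup\{\ip{\nabla J_2(\alpha)}{\gamma}:L\gamma=0,\ \|\gamma^v\|\le1\}.
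\]
Prescribing $L\gamma$ and $\gamma^v$ leaves a linear functional equation for $z$. Hence $\gamma\mapsto(L\gamma,\gamma^v)$ is an isomorphism of $\Hc$, with bounds uniform in $\alpha$ and $k$. It follows that
\begin{equation}\label{res}
r(\alpha,k)\lesssim\|\nabla J_2(\alpha)-L^*\lambda\|\quad\text{for every }\lambda\in\M,
\end{equation}
and that $r(\alpha,k)=0$ if and only if $\nabla J_2(\alpha)=L^*\lambda$ for some $\lambda$.

\begin{lem}\label{stab}
(a) Let $\pi$ be differentiable, let $\alpha=\alpha(\pi,v)$, and let $k(t)$ be the derivative of $\pi(t,\cdot)$ at $x^\alpha$. Then $J_2(\alpha(\pi,\cdot))$ has a G\^ateaux gradient at $v$, of norm $r(\alpha,k)$.

(b) Assume (A2). For any outcome $\alpha=(u,v)$ and any gain $k$, the affine strategy $u(t)+k(t)(\phi-x^\alpha)$ enforces an outcome $\alpha'$ with $\|\alpha'-\alpha\|\lesssim r(\alpha,k)$.
\end{lem}
\begin{proof}
(a) Let $L\gamma=0$. By \eqref{lip} and dominated convergence, $\pi(\cdot,x^{\alpha+s\gamma})=u+s\gamma^u+o(s)$ in $\M$. By \eqref{gron}, $\alpha(\pi,v+s\gamma^v)=\alpha+s\gamma+o(s)$. So the derivative in the direction $\gamma^v$ is $\ip{\nabla J_2(\alpha)}{\gamma}$.

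(b) Against this strategy, $v$ produces $\alpha$. By (a) and (A2), the follower's minimizer lies within $r(\alpha,k)/c$ of $v$. Now apply \eqref{gron}.
\end{proof}

Let $\mathcal{W}$ be the set of predictable c\`adl\`ag $\R^n$-valued processes $w$ with $w(0)=0$ whose total variation $\hat w(t)$ on $[0,t]$ satisfies $E\hat w(T)^2<\infty$. Define
\[
H_2(t,x,u,v,p,q)=\langle p,f\rangle+\langle q,\sigma\rangle+g_2 .
\]
For an outcome $\alpha$ and $w\in\mathcal{W}$, consider the BSDE
\begin{equation}\label{adj}
dp=-\partial_xH_2\,dt-dw+q\,dW+dM^\perp,\qquad p(T)=\partial_xG_2(x(T)),
\end{equation}
where $M^\perp$ is a martingale orthogonal to $W$. Written for $p+w$, this is a BSDE with a Lipschitz driver and square integrable data. It therefore has a unique square integrable solution \cite[Section 5]{EPQ}. It\^o's formula for $\langle p,z\rangle$, with $z=Z\gamma$, gives
\begin{equation}\label{dual}
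\ip{\nabla J_2(\alpha)}{\gamma}+E\int_0^T\langle z,dw\rangle=\ip{\partial_uH_2}{\gamma^u}+\ip{\partial_vH_2}{\gamma^v}.
\end{equation}
Compare this with the condition $\nabla J_2(\alpha)=L^*\lambda$. Given $\lambda$, we are led to ask for which $w$ there is a gain $k$ such that
\begin{equation}\label{rep}
\ip{\lambda}{kz}=E\int_0^T\langle z,dw\rangle\quad\text{for all }z\in\Sc\text{ with }z(0)=0.
\end{equation}

\subsection{The memoryless case revisited}
A memoryless gain has the form $k(t)\phi=\kappa(t)\phi(t)$, where the matrix $\kappa$ has operator norm at most $K$. Then \eqref{rep} holds with $dw=\kappa^\top\lambda\,dt$. The processes obtained in this way are exactly those with
\begin{equation}\label{nomem}
d\hat w\le K|\lambda|\,dt .
\end{equation}
With $\lambda=\partial_uH_2$, equation \eqref{adj} is then the follower's adjoint equation of \cite{PC79,BCS}.

\subsection{The case of perfect memory}
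For $\lambda\in\M$ and $w\in\mathcal{W}$, the \emph{debt} is the c\`adl\`ag process
\begin{equation}\label{D}
D(t)=E\Big[K\int_t^T|\lambda|\,ds-\big(\hat w(T)-\hat w(t)\big)\ \Big|\ \F_t\Big].
\end{equation}
Equivalently, $D(T)=0$ and, for a square integrable martingale $M$,
\begin{equation}\label{dD}
dD=d\hat w-K|\lambda|\,dt+dM .
\end{equation}
The following lemma is the main step of the paper.

\begin{lem}\label{debt}
Let $\lambda\in\M$.

(a) For every gain $k$ there is $w\in\mathcal{W}$ that satisfies \eqref{rep} and has nonnegative debt.

(b) Let $w\in\mathcal{W}$, and let $D\ge0$ be any square integrable process of the form \eqref{dD}, not necessarily zero at $T$. For $\eps>0$ and $\phi\in\Cc$, let $\theta=\theta[\phi]$ solve
\begin{equation}\label{filter}
(D(t-)+\eps)\,d\theta(t)=\langle\phi(t),dw(t)\rangle-\theta(t)\,d\hat w(t),\qquad\theta(0)=0 .
\end{equation}
Then $k^\eps(t)\phi=K\theta[\phi](t)\,\lambda(t)/|\lambda(t)|$ is a gain, and for all $z\in\Sc$,
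\begin{equation}\label{err}
\Big|\ip{\lambda}{k^\eps z}-E\int_0^T\langle z,dw\rangle\Big|\le E\big[(D(T)+\eps)\|z\|_T\big].
\end{equation}

(c) If $w\in\mathcal{W}$ has nonnegative debt, then \eqref{rep} holds for some gain $k$.
\end{lem}
\begin{proof}
(a) For almost every $\omega$, the functional $\phi\mapsto\int_0^T\langle\lambda(t),k(t)\phi\rangle dt$ on $\Cc$ is a vector measure $\mu$. If $\|\phi\|_T\le1$ and $\phi=0$ on $[0,s]$, then $|k(t)\phi|\le K1_{\{t>s\}}$. Therefore
\[
|\mu|((s,T])\le K\int_s^T|\lambda|\,dt\qquad\text{for all }s.
\]
Let $w$ and $\Lambda$ be the dual predictable projections of $\mu((0,\cdot])$ and $|\mu|((0,\cdot])$. By the standard properties of this projection \cite[Chapter VI]{DM},
\[
E\Lambda(T)^2\le4E\big[|\mu|((0,T])^2\big],\qquad E[\Lambda(T)-\Lambda(s)|\F_s]=E\big[|\mu|((s,T])\,\big|\,\F_s\big].
\]
For every unit vector $e$, the measure $|\mu|-\langle e,\mu\rangle$ is positive, so $\Lambda-\langle e,w\rangle$ is nondecreasing. Using a countable dense set of $e$, we get $d\hat w\le d\Lambda$. Hence $w\in\mathcal{W}$ and its debt is nonnegative. A process $z\in\Sc$ is predictable. If $z(0)=0$, then $E\int\langle z,d\mu\rangle=E\int\langle z,dw\rangle$, which is \eqref{rep}.

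(b) Let $\Gamma$ be the nondecreasing solution of $d\Gamma=\Gamma(t-)\,d\hat w/(D(t-)+\eps)$ with $\Gamma(0)=1$. Since $d(\Gamma\theta)=\Gamma(t-)d\theta+\theta\,d\Gamma$, the unique solution of \eqref{filter} is
\[
\theta(t)=\frac1{\Gamma(t)}\int_{(0,t]}\frac{\Gamma(s-)}{D(s-)+\eps}\langle\phi(s),dw(s)\rangle .
\]
It is linear in $\phi$, and $|\theta(t)|\le(1-1/\Gamma(t))\|\phi\|_t$. So $k^\eps$ is a gain.

Now take $\theta=\theta[z]$, which is predictable and of finite variation. Integration by parts, \eqref{dD} and \eqref{filter} give
\[
d\big(\theta(D+\eps)\big)=\theta\,dD+(D(t-)+\eps)\,d\theta=\langle z,dw\rangle-K|\lambda|\theta\,dt+\theta\,dM .
\]
The last term is a martingale, because $\sup|\theta|\le\|z\|_T\in L^2$ and $M$ is square integrable. Also $K|\lambda|\theta=\langle\lambda,k^\eps z\rangle$. Taking expectations proves \eqref{err}.

(c) Apply (b) to the debt, for which $D(T)=0$. Let $\{\phi_i\}$ be a countable dense $\mathbb{Q}$-linear subspace of $\Cc$. Along a sequence $\eps\downarrow0$, each $k^\eps\phi_i$ converges weakly in $\M$ to a process $k\phi_i$. The rational linear relations and the bounds $|k(t)\phi_i|\le K\|\phi_i\|_t$ pass to the limit, and hold outside one progressive null set. Set $k=0$ on that set and extend it to $\Cc$ by continuity. This defines a gain.

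We have $\ip{\lambda}{k^\eps z}\to\ip{\lambda}{kz}$ whenever $z$ is a random variable with finitely many values among the $\phi_i$. By density and the uniform bound on the gains, the same holds for all $z\in L^2(\Omega;\Cc)$. Now \eqref{err} yields \eqref{rep}.
\end{proof}

Let $\mathcal{A}_K$ be the set of outcomes for which some $w\in\mathcal{W}$ has the following two properties:
\begin{itemize}
\item the solution of \eqref{adj} satisfies $\partial_vH_2=0$ almost everywhere;
\item the debt \eqref{D}, computed with $\lambda=\partial_uH_2$, is nonnegative.
\end{itemize}

\begin{thm}\label{char}
Assume (A1). An outcome $\alpha$ belongs to $\mathcal{A}_K$ if and only if $r(\alpha,k)=0$ for some gain $k$. In particular, every outcome enforced by a differentiable strategy belongs to $\mathcal{A}_K$. If (A2) also holds, every outcome in $\mathcal{A}_K$ is enforced by an affine strategy.
\end{thm}
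\begin{proof}
Suppose $\nabla J_2(\alpha)=L^*\lambda$. For any $w\in\mathcal{W}$ satisfying \eqref{rep}, the left side of \eqref{dual} equals $\ip{\lambda}{\gamma^u}$ for all $\gamma$. Hence
\begin{equation}\label{ident}
\partial_uH_2=\lambda,\qquad\partial_vH_2=0 .
\end{equation}
By Lemma \ref{debt}(a), there is such a $w$ with nonnegative debt, so $\alpha\in\mathcal{A}_K$.

Conversely, let $\alpha\in\mathcal{A}_K$ and $\lambda=\partial_uH_2$, and take $k$ from Lemma \ref{debt}(c). Then \eqref{dual} reads $\nabla J_2(\alpha)=L^*\lambda$. The last two assertions follow from Lemma \ref{stab}.
\end{proof}

\begin{rem}
Suppose (A2) holds for all $K$, $\sigma$ does not depend on $v$, and $\partial_vf$ has rank $n$. Then $\partial_vH_2=0$ determines $p$, and the canonical decomposition of $p$ determines $q$ and $w$. The least gain bound with which a differentiable strategy enforces a given outcome, such as the team optimum, is therefore the least $K$ for which \eqref{intro} holds.

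For example, let $dx=v\,dt+dW$, $g_2=u+v^2/2$ and $G_2=0$. Then $\lambda=1$ and $p=-v$. For $v=1_{[0,T/2)}$, the process $w$ consists of one jump of size one at $T/2$. A differentiable strategy can enforce this $v$ exactly when $K\ge2/T$, whereas \eqref{nomem} fails for every $K$.
\end{rem}

\section{The leader's problem}
\subsection{Reduction to finite dimension}
Minimizing $J_1$ over $\mathcal{A}_K$ is a control problem with state $(x,p,D)\in\R^{2n+1}$. The leader chooses the initial values $p(0),D(0)$ and the square integrable controls $u,v,q,w,M,M^\perp$, subject to
\begin{equation}\label{red}
\left\{\begin{aligned}
&dx=f\,dt+\sigma\,dW,&&x(0)=x_0,\\
&dp=-\partial_xH_2\,dt-dw+q\,dW+dM^\perp,&&p(T)=\partial_xG_2(x(T)),\\
&dD=d\hat w-K|\partial_uH_2|\,dt+dM,&&D(T)=0,\\
&\partial_vH_2=0,\qquad D\ge0 .
\end{aligned}\right.
\end{equation}
No delayed or anticipated term appears. We now show that strategies with kinks, to which the follower's adjoint equation does not apply, give the leader no better value.

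\begin{thm}\label{main}
Assume (A1) and (A2).

(a) $\mathcal{A}_K\subset\mathcal{E}_K\subset\overline{\mathcal{A}_K}$, with closure in $\Hc$. Hence $V_K$ is the infimum of $J_1$ subject to \eqref{red}.

(b) Given a solution of \eqref{red} with outcome $\alpha=(u,v)$, let $\theta$ be the scalar filter \eqref{filter}. The strategy
\begin{equation}\label{strat}
\pi(t,\phi)=u(t)+K\,\frac{\partial_uH_2(t)}{|\partial_uH_2(t)|}\,\theta[\phi-x](t)
\end{equation}
enforces a unique outcome $\alpha^\eps$, and $\|\alpha^\eps-\alpha\|\lesssim\eps$.

(c) Every outcome enforced by a memoryless strategy is a limit of outcomes enforced by affine memoryless strategies.
\end{thm}
\begin{proof}
(a) The first inclusion is in Theorem \ref{char}. Let a strategy $\pi$ enforce $\alpha=(u,v)$. On an auxiliary space with expectation $E'$, let $b$ be an $n$-dimensional Brownian motion started from an independent standard normal vector. Put
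\[
\pi^\delta(t,\phi)=E'\pi(t,\phi+\delta b),\qquad0<\delta<1 .
\]
This is a strategy with the same bound $K$, and $|\pi^\delta-\pi|\lesssim\delta$ everywhere.

We check that $\pi^\delta$ is differentiable. For $\psi\in H^1([0,T];\R^n)$, the Cameron--Martin formula shows that its derivative at any $\phi$ in the direction $\psi$ exists and equals
\[
\delta^{-1}E'\Big[\pi(t,\phi+\delta b)\Big(\langle\psi(0),b(0)\rangle+\int_0^T\langle\dot\psi,db\rangle\Big)\Big].
\]
This is linear in $\psi$. The difference quotients are $K$-Lipschitz in $\psi$, and $H^1$ is dense in $\Cc$. So the derivative exists, and is linear, in all directions $\psi\in\Cc$.

Let $F_\delta=J_2(\alpha(\pi^\delta,\cdot))$. By \eqref{gron}, $\|\alpha(\pi^\delta,v')-\alpha(\pi,v')\|\lesssim\delta$ for all $v'$. Thus $F_\delta(v)$ is within $O(\delta)$ of the infimum of the continuous function $F_\delta$ on the closed unit ball around $v$. Ekeland's principle \cite{Ek} gives $v^\delta$, with $\|v^\delta-v\|\le\sqrt\delta$, that minimizes $F_\delta+c_\delta\|\cdot-v^\delta\|$ on this ball, where $c_\delta=O(\sqrt\delta)$. The point $v^\delta$ is interior, so $\|\nabla F_\delta(v^\delta)\|\le c_\delta$.

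Let $\alpha^\delta=\alpha(\pi^\delta,v^\delta)$, and let $k^\delta$ be the derivative of $\pi^\delta$ at its state. Then $\alpha^\delta\to\alpha$, and $r(\alpha^\delta,k^\delta)\le c_\delta$ by Lemma \ref{stab}(a). By Lemma \ref{stab}(b), an affine strategy with gain $k^\delta$ enforces an outcome within $O(\sqrt\delta)$ of $\alpha^\delta$. These outcomes lie in $\mathcal{A}_K$ and converge to $\alpha$. The statement about $V_K$ follows because $J_1$ is continuous.

(b) Take $\lambda=\partial_uH_2$. By \eqref{dual}, \eqref{err} and \eqref{res}, $r(\alpha,k^\eps)\lesssim\eps$. Apply Lemma \ref{stab}(b).

(c) If $\pi$ is memoryless, so are $\pi^\delta$ and $k^\delta$ in the proof of (a).
\end{proof}

\begin{rem}
In \eqref{strat}, the observed state path enters only through $\theta$. The other quantities are fixed by the leader's plan and the public noise. One real number of state memory thus suffices to approach $V_K$, whatever the dimensions. Since the response to \eqref{strat} is unique, $V_K$ does not depend on how the follower breaks ties.
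\end{rem}

\subsection{Dynamic programming}
It is observed in \cite[Remark 4.1]{BCS} that the follower's value function depends on the leader's entire strategy, which blocks dynamic programming for the leader. System \eqref{red} removes this obstacle. We show that its constraints and singular controls can be removed too.

\medskip\noindent
\textbf{(A3)} The basis is Brownian. The data are deterministic, and they and their gradients are jointly continuous. The maps $f,\sigma$ are affine in $(x,u,v)$. The gradients of $g_i,G_i$ are Lipschitz in $(x,u,v)$, uniformly in $t$. Moreover $g_1,G_1\ge0$, and $G_2$ and $g_2-\frac c2|v|^2$ are convex for some $c>0$.

\medskip
Take controls $\mathfrak{a}=(u,v,q,a,\varsigma)$ with values in the Euclidean ball of radius $N$, and consider the unconstrained system
\begin{equation}\label{pen}
\left\{\begin{aligned}
dx&=f\,dt+\sigma\,dW,\\
dp&=-(\partial_xH_2+a)\,dt+q\,dW,\\
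dD&=(|a|-K|\partial_uH_2|)\,dt+\varsigma\,dW .
\end{aligned}\right.
\end{equation}
Its cost is $J_1+\Pi/\eps$, where, with $D^-=\max(-D,0)$,
\[
\Pi=E\Big[\int_0^T\big(|\partial_vH_2|^2+|a|D^-\big)dt+|p(T)-\partial_xG_2(x(T))|^2+D(T)^2\Big].
\]
This is a standard Markov problem, with a compact control set, Lipschitz dynamics and costs of quadratic growth. Let $\mathcal{L}^{\mathfrak a}$ be the generator of \eqref{pen}. The value function $U^{\eps,N}(t,x,p,D)$ is the unique continuous viscosity solution of quadratic growth (see \cite{YZ,DL}) of
\begin{equation}\label{hjb}
\left\{\begin{aligned}
&\partial_tU+\inf_{|\mathfrak a|\le N}\big\{\mathcal{L}^{\mathfrak a}U+g_1+\eps^{-1}(|\partial_vH_2|^2+|a|D^-)\big\}=0,\\
&U(T,x,p,D)=G_1(x)+\eps^{-1}\big(|p-\partial_xG_2(x)|^2+D^2\big).
\end{aligned}\right.
\end{equation}

\begin{thm}\label{dp}
Assume (A1) and (A3), and let $V^{\eps,N}=\inf_{p,D}U^{\eps,N}(0,x_0,p,D)$. There is a constant $c_1$ such that, for all $\eps>0$,
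\[
\frac{V_K}{1+c_1\eps}\le\lim_{N\to\infty}V^{\eps,N}\le V_K .
\]
\end{thm}
\begin{proof}
The limit exists because $V^{\eps,N}$ decreases in $N$.

\emph{Lower bound.} Fix initial values and a control, and put $\alpha=(u,v)$, $w=\int_0^\cdot a\,dt$ and $\lambda=\partial_uH_2$. It\^o's formula gives
\[
D^-(t)^2+\int_t^T1_{\{D<0\}}|\varsigma|^2ds\le D(T)^2+2\int_t^T|a|D^-ds+2\int_t^TD^-\varsigma\,dW .
\]
Take expectations, and then use the Burkholder--Davis--Gundy inequality. This gives $E\sup_tD^-(t)^2\lesssim\Pi$. The process
\[
\bar D(t)=D(t)+E\big[\sup\nolimits_sD^-(s)\,\big|\,\F_t\big]
\]
is nonnegative and of the form \eqref{dD}, and $E\bar D(T)^2\lesssim\Pi$. Let $k^\delta$ be the gain that Lemma \ref{debt}(b) builds from $\bar D$ with parameter $\delta$.

Identity \eqref{dual} now holds with the extra term $E\langle\partial_xG_2-p(T),z(T)\rangle$ on the right. Together with \eqref{err} and \eqref{res}, this gives $r(\alpha,k^\delta)\lesssim\sqrt\Pi+\delta$.

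A nonnegative function with Lipschitz gradient has a Lipschitz square root. Hence $\sqrt{J_1}$ is globally Lipschitz on $\Hc$. Lemma \ref{stab}(b), with $\delta\downarrow0$, yields $\sqrt{V_K}\le\sqrt{J_1(\alpha)}+\sqrt{c_1\Pi}$. By the Cauchy--Schwarz inequality, $V_K\le(1+c_1\eps)(J_1(\alpha)+\Pi/\eps)$.

\emph{Upper bound.} Take a solution of \eqref{red}. On the Brownian basis, $M^\perp=0$, $dM=\varsigma\,dW$, and $p(0),D(0)$ are constants. Thus $D-\hat w$ is continuous. Since $D(T-)\ge0=D(T)$, the process $w$ does not jump at $T$.

Extend $w$ by zero to negative times, and let $a^\delta(t)=(w(t)-w(t-\delta))/\delta$. Run \eqref{pen} with $a^\delta$, keeping the other controls and the initial values, and call the result $(x,p^\delta,D^\delta)$. For every $t$,
\[
\int_0^ta^\delta ds\to w(t-),\qquad\int_0^t|a^\delta|\,ds\to\hat w(t-).
\]
The second limit follows from $\int_0^t|a^\delta|ds\le\hat w(t-)$ and the lower semicontinuity of total variation. Both sequences are dominated by $\hat w(T)$. By Gronwall's lemma, $p^\delta\to p$ in $\M$ and $p^\delta(T)\to p(T)$ in $L^2$. Therefore $\partial_uH_2$ and $\partial_vH_2$ converge in $\M$, and $D^\delta(T)\to0$ in $L^2$.

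Up to an error that vanishes in $\Sc$, $D^\delta$ equals $(D-\hat w)+\int_0^\cdot|a^\delta|ds$. This is a fixed continuous function plus a nondecreasing one, and it converges pointwise to $D(t-)\ge0$, where $D(0-)=D(0)$. By comparing with its values on a fine grid, we see that its negative part tends to zero uniformly. Hence $\sup_t(D^\delta)^-\to0$ in $L^2$.

Add the martingale $E[\sup_s(D^\delta(s))^-|\F_t]$ to $D^\delta$. This changes only $D(0)$ and $\varsigma$, and makes the process nonnegative. We obtain square integrable controls with the same $J_1$ and with $\Pi\to0$. Finally, $J_1$ and $\Pi$ are continuous in the control for the norm of $\M$, so the controls can be truncated. Thus $\lim_NV^{\eps,N}\le J_1(u,v)$, and Theorem \ref{main}(a) completes the proof.
\end{proof}

\section{The linear quadratic Stackelberg games}
We now take $d=1$ and the model of \cite[Section 5]{BCS}, with $n,m_1,m_2$ arbitrary:
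\begin{align*}
dx&=(Ax+B_1u+B_2v)dt+Cx\,dW,\\
J_1&=\tfrac12E\Big[\int_0^T(\langle Q_1x,x\rangle+\langle R_1u,u\rangle)dt+\langle G_1x(T),x(T)\rangle\Big],\\
J_2&=\tfrac12E\Big[\int_0^T(\langle Q_2x,x\rangle+\langle R_2v,v\rangle)dt+\langle G_2x(T),x(T)\rangle\Big].
\end{align*}
\textbf{(A4)} The coefficients are bounded progressive functionals of $W$, except that the $G_i$ are bounded and $\F_T^W$-measurable. The weights are symmetric, $Q_i,G_i\ge0$, and the $R_i$ are uniformly positive. For some constant $c_2>0$, $Q_2\le c_2Q_1$ and $G_2\le c_2G_1$.

\medskip
The game is then defined on every basis. Assumptions (A1) and (A2) hold and $\sqrt{J_1}$ is Lipschitz, with constants independent of the basis. The operator $Z$ does not depend on $\alpha$. In this section $V_K$ and $V_K^0$ denote the values on the Brownian basis.

\subsection{Existence of a solution}
\begin{thm}\label{exist}
Assume (A4). No basis gives the leader a value below $V_K$. On some basis, an affine strategy enforces an outcome of cost exactly $V_K$. The same statements hold for memoryless strategies and $V_K^0$.
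\end{thm}
\begin{proof}
Let $\bar V$ be the infimum of $J_1(\alpha)$ over all bases and all pairs with $r(\alpha,k)=0$. By Theorem \ref{main}, this is the infimum of the values over all bases. We show that $\bar V$ is attained and that $V_K\le\bar V$. Every step preserves memoryless gains, so the proof also covers $V_K^0$.

We first write the follower's gradient pathwise. Let $\Phi$ solve $d\Phi=A\Phi\,dt+C\Phi\,dW$, $\Phi(0)=I$. Fix a path of $W$, a deterministic gain $k$, and $u,v,h\in L^2(0,T)$. Define $x$ and $z^h$ by
\[
x(t)=\Phi(t)\Big(x_0+\int_0^t\Phi^{-1}(B_1u+B_2v)ds\Big),\qquad z^h(t)=\Phi(t)\int_0^t\Phi^{-1}(B_1kz^h+B_2h)ds .
\]
Define $\Xi\in L^2(0,T)$ by requiring, for all $h$,
\begin{equation}\label{Xi}
\int_0^T\langle\Xi,h\rangle dt=\int_0^T(\langle Q_2x,z^h\rangle+\langle R_2v,h\rangle)dt+\langle G_2x(T),z^h(T)\rangle .
\end{equation}
For adapted data $(k,u,v)$, the expectation of \eqref{Xi} is the derivative of the follower's cost in the adapted direction $h$.

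\emph{Step 1: $\bar V$ is attained.} Take a minimizing sequence. The norms $\|u\|$ are bounded. The first order condition with $h=v$, together with (A4), gives $\|v\|^2\lesssim\sqrt{J_1}\,\|v\|$. So the norms $\|v\|$ are bounded too.

Give the deterministic gains the topology of weak $L^2$ convergence of each $k\phi_i$, with $\phi_i$ as in Lemma \ref{debt}(c). They form a compact metrizable space, in which the memoryless gains are closed. Let $S$ be the set of $(k,u,v,\varrho)$ with $\int_0^T(|u|^2+|v|^2)dt\le\varrho$, where $u,v$ carry the weak topology. The subsets $\{\varrho\le j\}$ are compact and metrizable, and their interiors cover $S$, so $S$ is Polish. With $\varrho=\int_0^T(|u|^2+|v|^2)dt$, the laws of $(W,k,u,v,\varrho)$ are tight. Pass to a weak limit.

The law of $W$ is fixed along the sequence. Therefore expectations converge for every uniformly integrable function that is measurable in $W$ and continuous on $S$ \cite{JM}.

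Equip the limit space with the usual augmentation of the filtration generated by $W$ and the primitives of $u$, $v$ and the $k\phi_i$. Left derivatives of these primitives give a progressive outcome and a gain. Independence of the increments of $W$ from the past survives weak convergence, so this is a basis.

Let $h=\psi1_{(s,s']}$, where $\psi$ is a bounded continuous function of finitely many values of the generating processes up to time $s$. For a fixed path of $W$, both $x$ and $z^h$ are continuous from $S$ to $\Cc$. For $z^h$ this follows from the Arzel\`a--Ascoli theorem and uniqueness for its equation. So \eqref{Xi} is continuous on $S$. It is bounded in $L^{3/2}$ along the sequence, since $x,v$ have bounded second moments and $\|z^h\|_T$ has bounded sixth moments. Its expectation is therefore zero in the limit. Such $h$ span a dense subspace of $\M$, so $r(\alpha,k)=0$ in the limit.

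Finally, for an orthonormal basis $\{e_i\}$ of $L^2(0,T)$, we have $\int\langle R_1u,u\rangle dt=\sum_i(\int\langle R_1^{1/2}u,e_i\rangle dt)^2$. Thus the leader's pathwise cost is an increasing limit of bounded functions that are continuous on $S$. Hence $J_1\le\bar V$ in the limit.

\emph{Step 2: finitely valued data.} Let $(\alpha,k)$ attain $\bar V$, with $\nabla J_2(\alpha)=L^*\lambda$. We approximate it by adapted step data with finitely many values, so that $J_1$ is close to $\bar V$ and $r$ is small.

Take a grid $\{t_j\}$ of mesh $\delta$. Let $P_\delta\phi$ be the piecewise linear path with value $\phi(0)$ at $0$ and $\phi(t_j)$ at $t_{j+1}$. Then $\|P_\delta\phi\|_t\le\|\phi\|_t$, so $kP_\delta$ is a gain. With $b=B_1\gamma^u+B_2\gamma^v$,
\[
Z\gamma(t)=\int_0^tb\,ds+\int_0^T\big(\Phi(t\vee s)\Phi(s)^{-1}-I\big)b(s)\,ds .
\]
By Kolmogorov's criterion, the $\frac14$-H\"older norm of $\Phi(\cdot\vee s)\Phi(s)^{-1}$ has a uniformly bounded second moment given $\F_s$. Hence $E\|P_\delta Z\gamma-Z\gamma\|_T^2\lesssim\sqrt\delta\,\|\gamma\|^2$. By \eqref{res}, $r(\alpha,kP_\delta)\to0$.

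On each grid interval, $kP_\delta$ is described by finitely many matrices acting on the past grid values, and the gain bound confines them to a compact convex set containing zero. A memoryless gain is already described by one such matrix, and for it we omit $P_\delta$. Approximate these matrix processes in measure, within the same sets, by adapted step processes with finitely many values. Approximate $\alpha$ likewise in $\Hc$. We may take all these step processes to vanish near time zero. By \eqref{res} and dominated convergence, $r$ stays small.

\emph{Step 3: transfer to the Brownian basis.} We now have times $0=s_0<s_1<\dots<s_{l+1}=T$ and finitely valued $\F_{s_j}$-measurable variables $\xi_j$, $1\le j\le l$. The data on $(s_j,s_{j+1}]$ are a function of $\xi_j$. For each possible value $a=(a_1,\dots,a_l)$ of $\xi$, let $\Xi^a$ be the functional of $W$ given by \eqref{Xi}. For deterministic $h$, moment estimates bound the $L^2(\Omega)$ norm of $\int\langle\Xi^a,h\rangle dt$ by a constant times $\int|h|dt$. Lebesgue differentiation and Fatou's lemma then show that $E|\Xi^a(t)|^2$ is essentially bounded.

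Since $W$ is a Brownian motion in the larger filtration,
\[
P(\xi=a\,|\,W)=\rho_1(a)\cdots\rho_l(a),
\]
where $\rho_j(a)$ is $\F^W_{s_j}$-measurable, depends only on $a_1,\dots,a_j$, and is a probability in $a_j$. For $t\in(s_j,s_{j+1})$, put
\begin{equation}\label{Y}
Y(t,a)=\sum_{a_{j+1},\dots,a_l}E\big[\Xi^a(t)\rho_{j+1}(a)\cdots\rho_l(a)\,\big|\,\F_t^W\big].
\end{equation}
Then $Y(t,\xi)=E[\Xi^\xi(t)|\F_t^W,\xi_1,\dots,\xi_j]$. The follower's gradient is $E[\Xi^\xi(t)|\F_t]$, so Jensen's inequality gives $\|Y(\cdot,\xi)\|\le r$.

Now work on the Brownian basis. Let $\mathcal{G}_\delta$ be generated by the increments of $W$ outside the intervals $(s_j-\delta,s_j)$, $1\le j\le l$. These $\sigma$-fields increase to $\F_T^W$ as $\delta\downarrow0$. The increments over the omitted intervals give independent uniform variables $\upsilon_j$, independent of $\mathcal{G}_\delta$. Draw $\xi_j^\delta$ recursively by means of $\upsilon_j$, with the probabilities $E[\rho_j(a)|\mathcal{G}_\delta]$. Then $\xi_j^\delta$ is $\F^W_{s_j}$-measurable. Martingale convergence gives, for every integrable functional $F$ of $W$,
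\begin{equation}\label{conv}
E[F1_{\{\xi^\delta=a\}}]\to E[F\rho_1(a)\cdots\rho_l(a)].
\end{equation}
In particular, the leader's cost for $\xi^\delta$ converges to her cost for $\xi$.

The follower's gradient is now $Y^\delta(t,\xi^\delta)$. Here $Y^\delta$ is given by \eqref{Y}, with $\rho_i(a)$ replaced by the indicator that $\upsilon_i$ selects $a_i$ after the history $a_1,\dots,a_{i-1}$. Fix $t\in(s_j,s_{j+1})$ and let $\delta<s_{j+1}-t$. Replacing $\Xi^a(t)$ by $E[\Xi^a(t)|\mathcal{G}_\delta]$ makes an error that vanishes in $L^2$. Next condition on $\mathcal{G}_\delta\vee\F_t^W$, which is independent of $\upsilon_{j+1},\dots,\upsilon_l$. This turns the product of the indicators into $\prod_{i>j}E[\rho_i(a)|\mathcal{G}_\delta]$. Hence $Y^\delta(t,a)\to Y(t,a)$ in $L^2$ for almost every $t$. By \eqref{conv} and dominated convergence in $t$,
\[
\|Y^\delta(\cdot,\xi^\delta)\|\to\|Y(\cdot,\xi)\|\le r .
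\]
So the Brownian basis carries pairs with $J_1$ arbitrarily close to $\bar V$ and $r$ arbitrarily small. Lemma \ref{stab}(b) gives $V_K\le\bar V$.
\end{proof}

\subsection{The value of memory}
To compare $V_K$ with $V_K^0$, we need the counterpart of the bang-bang rule of \cite[Section 5.2]{BCS}. Let $\mathsf{H}\ge0$ be the constant Hessian of $J_2$ on $\Hc$.

\begin{prop}\label{mp}
Assume (A4). On any basis, let $\alpha$ minimize $J_1$ over $\mathcal{E}_K$, and suppose $\nabla J_2(\alpha)=L^*\lambda$ for a gain $k$. Then there is $\beta\in\Hc$ with $L\beta=0$ and $\mathsf{H}\beta=\nabla J_1(\alpha)$, such that $y=Z\beta$ satisfies
\begin{equation}\label{bang}
\langle\lambda(t),k(t)y\rangle=K|\lambda(t)|\,\|y\|_t\qquad\text{almost everywhere.}
\end{equation}
\end{prop}
\begin{proof}
The operator $L$ is onto and $\mathsf{H}$ is coercive on its kernel. By the Lax--Milgram lemma, the system
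\[
L\eta=b,\qquad\mathsf{H}\eta-L^*\rho=F
\]
has a solution $(\eta,\rho)$ for all $b\in\M$ and $F\in\Hc$. Let $(\beta,\nu)$ solve it for $b=0$ and $F=\nabla J_1(\alpha)$.

Take any $b$ and any gain $k'$, with operator $L'$. Let $(\eta,\rho)$ solve the system for $b$ and $F=(L'-L)^*\lambda$. For $0<s<1$,
\[
\nabla J_2(\alpha+s\eta)-(L+s(L'-L))^*(\lambda+s\rho)=-s^2(L'-L)^*\rho .
\]
Apply \eqref{res} and Lemma \ref{stab}(b) to the gain $k+s(k'-k)$. They show that some enforceable outcome equals $\alpha+s\eta+O(s^2)$. Optimality gives
\[
0\le\ip{\nabla J_1(\alpha)}{\eta}=\ip{\beta}{\mathsf{H}\eta}-\ip{\nu}{b}=\ip{\lambda}{(k-k')y}-\ip{\nu}{b}.
\]
Since $b$ is arbitrary, $\nu=0$ and $\ip{\lambda}{ky}\ge\ip{\lambda}{k'y}$.

Let $\tau_t$ be the last time in $[0,t]$ at which $|y|$ equals $\|y\|_t$. Choose
\[
k'(t)\phi=K\frac{\lambda(t)}{|\lambda(t)|}\Big\langle\frac{y(\tau_t)}{|y(\tau_t)|},\phi(\tau_t)\Big\rangle .
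\]
Then $\langle\lambda,k'y\rangle=K|\lambda|\,\|y\|_t$. This is a pointwise upper bound for $\langle\lambda,ky\rangle$, so \eqref{bang} follows.
\end{proof}

Where $\lambda\ne0$, a memoryless gain can satisfy \eqref{bang} only while $|y|$ is at its running maximum. Multiplicative noise makes those times negligible.

\begin{thm}\label{strict}
Assume (A4) and let $K>0$. Suppose that, almost everywhere, $C+C^\top$ is positive or negative definite, $Q_2$ is positive definite, and $B_1$ has rank $n$. Then $V_K<V_K^0$, unless $V_K^0$ already equals the team value $\inf_{\Hc}J_1$. If in addition $B_2$ has rank $n$ almost everywhere and $x_0\ne0$, then $V_K<V_K^0$.
\end{thm}
\begin{proof}
Suppose $V_K=V_K^0$. By Theorem \ref{exist}, on some basis an affine memoryless strategy, with gain $k(t)\phi=\kappa(t)\phi(t)$, enforces an outcome $\alpha$ of this cost. By the same theorem, $\alpha$ is optimal on that basis among all strategies with memory. Proposition \ref{mp} and the bound $|k(t)y|\le K|y(t)|$ give
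\[
|\lambda(t)|\,(\|y\|_t-|y(t)|)=0\qquad\text{almost everywhere.}
\]
The continuous semimartingale $\|y\|_t^2-|y(t)|^2$ has quadratic variation $4\int\langle y,Cy\rangle^2dt$. By the occupation time formula, this measure does not charge its zero set. Since $C+C^\top$ is definite, the set $\{|y(t)|=\|y\|_t>0\}$ is null. Let $\tau=\inf\{t:y(t)\ne0\}\wedge T$. We conclude that $\lambda=0$ almost everywhere after $\tau$.

Solve \eqref{adj} with $dw=\kappa^\top\lambda\,dt$. By \eqref{ident}, $\lambda=B_1^\top p$ and $R_2v+B_2^\top p=0$. The rank condition and right continuity give $p=0$ on $[\tau,T)$. The martingale part and the drift of $p$ must then vanish there, so $q=0$ and $Q_2x=0$. Hence $x=0$ and $v=0$ after $\tau$, and the state equation gives $B_1u=0$ after $\tau$.

Test $\nabla J_1(\alpha)=\mathsf{H}\beta$ with $\gamma=(u1_{\{t>\tau\}},0)$, for which $Z\gamma=0$. We get $E\int_\tau^T\langle R_1u,u\rangle dt=0$, so $u=0$ after $\tau$. Up to time $\tau$, on the other hand, $y=0$ and $\beta^u=ky=0$. Therefore
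\[
\ip{\mathsf{H}\beta}{\beta}=\ip{\nabla J_1(\alpha)}{\beta}=E\Big[\int_0^T(\langle Q_1x,y\rangle+\langle R_1u,\beta^u\rangle)dt+\langle G_1x(T),y(T)\rangle\Big]=0 .
\]
Since $\mathsf{H}\ge0$, it follows that $\nabla J_1(\alpha)=\mathsf{H}\beta=0$. Thus $\alpha$ minimizes the convex functional $J_1$ over all outcomes on its basis, and these include the Brownian ones. So $V_K^0$ equals the team value.

Finally, let $B_2$ have rank $n$. The $v$-component of $\nabla J_1(\alpha)$ is $B_2^\top p_1$, where
\[
dp_1=-(A^\top p_1+C^\top q_1+Q_1x)dt+q_1dW+dM_1^\perp,\qquad p_1(T)=G_1x(T).
\]
Hence $p_1=0$ on $[0,T)$, and as above $Q_1x=0$ almost everywhere. By (A4), $Q_1$ is positive definite. So $x\equiv0$, which is impossible if $x_0\ne0$.
\end{proof}

\begin{rem}
Theorem \ref{strict} covers the scalar closed-loop game of \cite[Section 5.2]{BCS} whenever (A4) holds, $B_1,B_2,C,Q_2$ do not vanish and $x_0\ne0$. In that game the restriction to memoryless strategies has a strictly positive cost for every $K>0$.
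\end{rem}

\begin{thebibliography}{99}
\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, Team-optimal closed-loop Stackelberg strategies in hierarchical control problems, \emph{Automatica} 16 (1980), 409--414.
\bibitem{BS} T. Ba\c{s}ar and H. Selbuz, Closed-loop Stackelberg strategies with applications in the optimal control of multilevel systems, \emph{IEEE Trans. Automat. Control} 24 (1979), 166--179.
\bibitem{BCS} A. Bensoussan, S. Chen and S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games, \emph{SIAM J. Control Optim.} 53 (2015), 1956--1981. Numbering refers to arXiv:1210.3124.
\bibitem{BL} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, Vol. 1, American Mathematical Society, 2000.
\bibitem{DL} F. Da Lio and O. Ley, Uniqueness results for second-order Bellman--Isaacs equations under quadratic growth assumptions and applications, \emph{SIAM J. Control Optim.} 45 (2006), 74--106.
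\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.
\bibitem{Ek} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics} 20 (1987), 169--219.
\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.
\bibitem{GM} G. Guatteri and F. Masiero, Stochastic maximum principle for problems with delay with general dependence on the past, arXiv:2002.03953.
\bibitem{HHHP} C. Hern\'andez, N. Hern\'andez-Santib\'a\~nez, E. Hubert and D. Possama\"{\i}, Closed-loop equilibria for Stackelberg games: a story about stochastic targets, arXiv:2406.19607.
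\bibitem{JM} J. Jacod and J. M\'emin, Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e, \emph{S\'eminaire de Probabilit\'es XV}, Springer, 1981, 529--546.
\bibitem{LZZ} J. Li, J. Zhang and Z. Zhu, Stackelberg games with a robust leader, arXiv:2607.21890.
\bibitem{LMW} Q. L\"u, B. Ma and H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317.
\bibitem{MY} J. Ma and J. Yong, \emph{Forward-Backward Stochastic Differential Equations and Their Applications}, Springer, 1999.
\bibitem{Meyer} P.-A. Meyer, Repr\'esentations multiplicatives de sousmartingales, d'apr\`es Az\'ema, \emph{S\'eminaire de Probabilit\'es XIII}, Springer, 1979, 240--249.
\bibitem{PC79} G. P. Papavassilopoulos and J. B. Cruz, Jr., Nonclassical control problems and Stackelberg games, \emph{IEEE Trans. Automat. Control} 24 (1979), 155--166.
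\bibitem{PC80} G. P. Papavassilopoulos and J. B. Cruz, Jr., Sufficient conditions for Stackelberg and Nash strategies with memory, \emph{J. Optim. Theory Appl.} 31 (1980), 233--260.
\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
\bibitem{ZZ} L. Zhang and W. Zhang, Global solutions of stochastic Stackelberg differential games under convex control constraint, arXiv:2107.09315.
\bibitem{ZBC} Y.-P. Zheng, T. Ba\c{s}ar and J. B. Cruz, Jr., Stackelberg strategies and incentives in multiperson deterministic decision problems, \emph{IEEE Trans. Systems Man Cybernet.} 14 (1984), 10--24.
\end{thebibliography}
\end{document}
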